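# ZERO PRIMARY LOSS FORCES DECODABLE INTERFERENCE IN MIMO COGNITIVE RADIO SYSTEMS WITH UNCERTAIN CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interference temperature limits in cognitive radio (CR) systems are a proxy for the real requirement, which is that the primary users (PU) keep their rates. We ask what the secondary users (SU) can send, with arbitrary codes, at no loss of primary capacity, when the transmitters know each SU-to-PU channel only within a ball of positive radius. For Gaussian MIMO networks with independent messages and no feedback, we prove that nothing beats the schemes in which *every PU decodes every secondary message*. This holds at every SNR, for any numbers of users and antennas, and however small the radii are. It gives the exact secondary capacity region when the SUs do not interfere with one another, and also when each SU is received better by its own receiver than by some PU. For a positive primary loss we obtain a sum-rate bound in which the robust temperature constraint reappears. The main tool is a projection inequality for mutual information whose constants do not depend on the block length.

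***Index Terms*—** Capacity Region, Cognitive Radio, Compound Channel, Interference Alignment, MMSE Matrix.

## 1. INTRODUCTION

A CR system admits secondary transmissions on the condition that the licensed links are not harmed [1, 2]. Most designs express this condition as a cap on interference power. Robust designs enforce the cap on a whole ball of possible SU-to-PU channels [3, 4, 5]. In particular, Yang, Song, Scutari, and Palomar [5] showed how prices can enforce such a cap on the aggregate interference of a MIMO network. A ball of channels leaves no null space, so these designs silence every SU as the cap tends to zero. They do not say whether other codes could do better. (Transmission at no primary loss was studied in [6] for an SU that knows the primary message, which we do not assume.)

With one PU, one SU, single antennas, and known channels, the answer is Costa's corner point [7], established by Polyanskiy and Wu [8]; see also [9, 10, 11]. There, the PU keeps its capacity only if it can decode the secondary message. This principle fails in larger networks with known channels. A multi-antenna SU can steer a null, and several SUs can align lattice codes so that the PU decodes only their sum [12, 13, 14]. Alignment even survives any finite set of channel states at high SNR [15]. For a continuum of states, the aligned image sets of Davoodi and Jafar [16] give tight converses for degrees of freedom, with a slack of $o(\log \mathrm{SNR})$. Results on compound interference channels such as [17, 18] leave a constant gap. None of these converses gives the exact rates at a finite SNR.

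In this paper, we prove that any positive radius of uncertainty restores Costa's principle for all numbers of users and antennas. For a fixed sequence of codes, almost every channel on which a PU keeps its capacity also reveals all the secondary messages to that PU (Theorem 4). Requiring the PUs to decode these messages therefore costs nothing (Theorem 6). We deduce single-letter capacity regions for two classes of MIMO networks. We also obtain the sum capacity of single-antenna networks with one PU, sufficiently strong direct links, and arbitrary interference among the SUs (Corollary 7). If a PU gives up $\Delta$ nats, the secondary sum rate is at most what that PU could decode, plus the interference-free rate of a design with temperature limit $O(\Delta)$, plus $O(\Delta\log(1/\Delta))$ (Proposition 8).

The difficulty is that a PU needs to remove only one linear combination of the secondary codewords, and the combination changes with the channel. We show that if all nearby combinations can be estimated accurately, each from its own observation, then a single observation already carries nearly all the information in the codewords (Theorem 2). This is a finite-SNR counterpart of Marstrand's projection theorem [19]. Its proof rests on the first and second derivatives of mutual information in Gaussian channels [20, 21, 22].

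## 2. SYSTEM MODEL AND PROBLEM FORMULATION

We use the network of [5], with $K$ primary and $Q$ secondary links, and make the primary transmissions explicit. Logarithms are natural. Each $\mathbf Z$ or $\mathbf z$ denotes an independent noise with i.i.d. $\mathcal{CN}(0,1)$ entries.

All messages are independent and uniform, and there is no feedback. Over $n$ channel uses, SU $q$ maps its message $W_q$ to $\mathbf X_q\in\mathbb C^{N_q\times n}$ with $\|\mathbf X_q\|_F^2\le nP_q$. PU $k$ maps its message $W_k^{\rm p}$ to $\mathbf U_k$ with $\|\mathbf U_k\|_F^2\le nP^{\rm p}_k$. All power budgets are positive. Let $\mathbf X$ be the stack of the $\mathbf X_q$, and put $W\triangleq(W_q)_q$, $N\triangleq\sum_qN_q$, and $P\triangleq\sum_qP_q$. The received signals are

$$\mathbf Y_k^{\rm p}=\mathbf F_k\mathbf U_k+\mathbf G_k\mathbf X+\mathbf Z_k^{\rm p},\qquad \mathbf Y_q=\sum_{\ell=1}^Q\mathbf H_{q\ell}\mathbf X_\ell+\mathbf R_{n_q}^{1/2}\mathbf Z_q, \tag{1}$$

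where $\mathbf F_k\ne\mathbf 0$ and $\mathbf G_k=[\mathbf G_{k1},\dots,\mathbf G_{kQ}]\in\mathbb C^{M_k\times N}$. As in [5], the primary signals are absorbed into the noise covariance $\mathbf R_{n_q}\succ\mathbf 0$ at the secondary receivers.

Channels are constant over the block and known to the receivers. The transmitters know $\mathbf F_k$ and $\mathbf H_{q\ell}$. About $\mathbf G_{kq}$ they know only that it belongs to

$$\mathcal U_{kq}\triangleq\big\{\mathbf G:\ \|(\mathbf G-\hat{\mathbf G}_{kq})\mathbf T_{kq}^{1/2}\|_F\le\varepsilon_{kq}\big\},\qquad \mathbf T_{kq}\succ\mathbf 0,\quad\varepsilon_{kq}>0. \tag{2}$$

We write $\mathcal U_k\triangleq\prod_q\mathcal U_{kq}$. The design in [5] selects covariances $\mathbf Q_q\in\mathcal Q_q\triangleq\{\mathbf Q_q\succeq\mathbf 0:\operatorname{tr}\mathbf Q_q\le P_q\}$ subject to

$$\sum_{q}\phi_{kq}(\mathbf Q_q)\le I_k,\qquad \phi_{kq}(\mathbf Q_q)\triangleq\max_{\mathbf G\in\mathcal U_{kq}}\operatorname{tr}(\mathbf G\mathbf Q_q\mathbf G^H). \tag{3}$$

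It treats interference as noise and obtains the rates

$$R_q(\mathbf Q_q,\mathbf Q_{-q})\triangleq\log\det\Big(\mathbf I+\mathbf H_{qq}^H\Big(\mathbf R_{n_q}+\sum_{\ell\ne q}\mathbf H_{q\ell}\mathbf Q_\ell\mathbf H_{q\ell}^H\Big)^{-1}\mathbf H_{qq}\mathbf Q_q\Big). \tag{4}$$

**Zero primary loss.** We drop (3) and protect the primary rates directly. Let $\mathcal S_k\triangleq\{\mathbf F_k\boldsymbol\Sigma\mathbf F_k^H:\boldsymbol\Sigma\succeq\mathbf 0,\ \operatorname{tr}\boldsymbol\Sigma\le P_k^{\rm p}\}$. The interference-free capacity of PU $k$ is $C_k\triangleq\max_{\mathbf S\in\mathcal S_k}\log\det(\mathbf I+\mathbf S)$. By strict concavity the maximizer $\mathbf S_k$ is unique. Let $p_k\triangleq\lambda_{\max}(\mathbf S_k)>0$.

**Definition 1** *Primary and secondary rates $(\mathbf r^{\rm p},\mathbf r)$ are achievable if they are the limit of the rates of a sequence of codes, with $n\to\infty$, whose error probabilities tend to zero uniformly over $\mathbf G_k\in\mathcal U_k$, $k=1,\dots,K$. The zero-loss region $\mathcal C_0$ is the set of $\mathbf r$ that are achievable together with $r_k^{\rm p}=C_k$ for all $k$.*

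The achievable set is closed, by a diagonal argument. Our results involve the polytope $\mathcal D(\mathbf Q)$ of all $\mathbf r\ge\mathbf 0$ such that

$$\sum_{q\in\mathcal A}r_q\le\min_{\mathbf G_k\in\mathcal U_k}\log\det\Big(\mathbf I+(\mathbf I+\mathbf S_k)^{-1}\sum_{q\in\mathcal A}\mathbf G_{kq}\mathbf Q_q\mathbf G_{kq}^H\Big) \tag{5}$$

for every $k$ and every $\mathcal A\subseteq\{1,\dots,Q\}$. These are the rates that every PU can decode while treating its own signal as noise.

## 3. A PROJECTION INEQUALITY

In this section, $\mathbf X\in\mathbb C^{N\times n}$ is any random matrix that takes finitely many values and satisfies $\|\mathbf X\|_F^2\le nP$. Given $\mathbf A=\mathbf B^H\mathbf B$, let $\hat{\mathbf X}\triangleq\mathbb E[\mathbf X\mid\mathbf B\mathbf X+\mathbf Z]$. Define the mutual information and the minimum mean-square error (MMSE) matrix per channel use,

$$f(\mathbf A)\triangleq\tfrac1nI(\mathbf X;\mathbf B\mathbf X+\mathbf Z),\qquad \mathbf E(\mathbf A)\triangleq\tfrac1n\mathbb E\big[(\mathbf X-\hat{\mathbf X})(\mathbf X-\hat{\mathbf X})^H\big].$$

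Both depend on $\mathbf B$ only through $\mathbf A$. Combining observations with independent noises adds their matrices $\mathbf A$. Hence $\mathbf E$ is nonincreasing in the semidefinite order, and $\operatorname{tr}\mathbf E\le P$.

For $\mathbf A,\mathbf A'\succeq\mathbf 0$, the I-MMSE relation [20, 21] states that

$$\tfrac{d}{d\tau}f(\mathbf A+\tau\mathbf A')=\operatorname{tr}\big(\mathbf A'\mathbf E(\mathbf A+\tau\mathbf A')\big). \tag{6}$$

Together with the Gaussian maximum-entropy bound, it gives

$$\operatorname{tr}\big(\mathbf A'\mathbf E(\mathbf A+\mathbf A')\big)\le f(\mathbf A+\mathbf A')-f(\mathbf A)\le\log\det\big(\mathbf I+\mathbf A'\mathbf E(\mathbf A)\big)\le\operatorname{tr}\big(\mathbf A'\mathbf E(\mathbf A)\big). \tag{7}$$

In particular, $f$ is nondecreasing and $P$-Lipschitz in the spectral norm.

We also use the Jacobian formula of Payaró and Palomar [22, Theorem 2]. Suppose that a real vector is observed through a real matrix $\mathbf L$ in white Gaussian noise of variance $1/2$, and let $\boldsymbol\Phi$ be its posterior covariance. Then, as $\mathbf L$ varies,

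$$d\,\mathbb E[\boldsymbol\Phi]=-2\,\mathbb E\big[\boldsymbol\Phi\,d(\mathbf L^T\mathbf L)\,\boldsymbol\Phi\big]. \tag{8}$$

**Theorem 2** *Let $\mathbf A_0\succeq\mathbf 0$, $\mathbf g_0\in\mathbb C^{1\times N}$, and $\rho,\eta>0$. Let $\mathcal K\triangleq\{\mathbf g_0+\mathbf u:\mathbf u\in[-\rho,\rho]^N\}$, and suppose that*

$$\mathbf g\,\mathbf E(\mathbf A_0+\mathbf g^H\mathbf g)\,\mathbf g^H\le\eta\qquad\text{for all }\mathbf g\in\mathcal K. \tag{9}$$

*Put*

$$\sigma\triangleq4\pi^2N\eta/\rho^2,\qquad \xi\triangleq\eta+64N\eta\big(1+\log^+(P/\sigma)\big). \tag{10}$$

*Then there is a matrix $\bar{\mathbf E}$ with $\mathbf 0\preceq\bar{\mathbf E}\preceq\mathbf E(\mathbf 0)$ and $\operatorname{tr}\bar{\mathbf E}\le\sigma$ such that, for every matrix $\mathbf H$ with $N$ columns,*

$$f(\mathbf H^H\mathbf H)\le\max_{\mathbf g\in\mathcal K}f(\mathbf A_0+\mathbf g^H\mathbf g)+\log\det(\mathbf I+\mathbf H\bar{\mathbf E}\mathbf H^H)+\xi. \tag{11}$$

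The proof borrows two standard devices. One is a weak Gaussian side observation that controls the posterior covariance (see, e.g., [23]). The other is the cosine weight used with the van Trees inequality [24].

*Proof. Step 1: a pointwise inequality.* For $\mathbf g=\mathbf g_0+\mathbf u\in\mathcal K$, $t\in[1,2]$, and $s>0$, set

$$\mathbf A=\mathbf A_0+t\,\mathbf g^H\mathbf g+s\mathbf I,\qquad \mathbf E=\mathbf E(\mathbf A).$$

For row vectors $\mathbf a,\mathbf b$, let $e(\mathbf a,\mathbf b)\triangleq\Re(\mathbf a\mathbf E\mathbf b^H)$. By (9) and monotonicity, $0\le e(\mathbf g,\mathbf g)\le\eta$ throughout.

View $\mathbf X$ as a real vector with posterior covariance $\boldsymbol\Phi$. Let $\mathbf L_a$ be the real matrix of the map $\mathbf X\mapsto\mathbf a\mathbf X$, and put $\boldsymbol\Phi_{ab}\triangleq\mathbf L_a\boldsymbol\Phi\mathbf L_b^T$. Then $e(\mathbf a,\mathbf b)=\frac1n\mathbb E\operatorname{tr}\boldsymbol\Phi_{ab}$, and the term $t\,\mathbf g^H\mathbf g$ contributes $t\,\mathbf L_g^T\mathbf L_g$ to $\mathbf L^T\mathbf L$ in (8).

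Take $\mathbf a=\mathbf a_j$, the $j$th unit row vector. Formula (8) gives

$$-\partial_te(\mathbf g,\mathbf g)=\tfrac2n\mathbb E\|\boldsymbol\Phi_{gg}\|_F^2,\qquad -\partial_se(\mathbf a,\mathbf a)=\tfrac2n\mathbb E\|\mathbf L_a\boldsymbol\Phi\|_F^2\ge\tfrac2n\mathbb E\|\boldsymbol\Phi_{aa}\|_F^2,$$

$$\partial_{u_j}e(\mathbf a,\mathbf g)=e(\mathbf a,\mathbf a)-\tfrac{2t}n\mathbb E\big[\operatorname{tr}(\boldsymbol\Phi_{aa}\boldsymbol\Phi_{gg})+\operatorname{tr}(\boldsymbol\Phi_{ag}^2)\big].$$

Each of the last two traces is at most $\|\boldsymbol\Phi_{aa}\|_F\|\boldsymbol\Phi_{gg}\|_F$. For the second one, put $\mathbf K_a\triangleq\boldsymbol\Phi^{1/2}\mathbf L_a^T\mathbf L_a\boldsymbol\Phi^{1/2}$ and note that

$$\operatorname{tr}(\boldsymbol\Phi_{ag}^2)\le\|\boldsymbol\Phi_{ag}\|_F^2=\operatorname{tr}(\mathbf K_a\mathbf K_g),\qquad \|\mathbf K_a\|_F=\|\boldsymbol\Phi_{aa}\|_F.$$

Apply the Cauchy–Schwarz inequality to the expectation and then to the sum over $j$. This yields

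$$\operatorname{tr}\mathbf E\le\sum_{j=1}^N\partial_{u_j}e(\mathbf a_j,\mathbf g)+2t\sqrt{N\,\big(-\partial_te(\mathbf g,\mathbf g)\big)\big(-\partial_s\operatorname{tr}\mathbf E\big)}. \tag{12}$$

*Step 2: averaging.* Let $\langle\cdot\rangle$ denote the average over $t$ uniform on $[1,2]$ and over $\mathbf u$ with density $w(\mathbf u)=\prod_j\rho^{-1}\cos^2(\pi u_j/2\rho)$. This density vanishes on the boundary of the cube, and $J\triangleq\int\|\nabla w\|^2/w=N\pi^2/\rho^2$. Let $m(s)\triangleq\langle\operatorname{tr}\mathbf E\rangle$.

Since $|e(\nabla w,\mathbf g)|\le\|\nabla w\|\sqrt{\eta\operatorname{tr}\mathbf E}$, integration by parts bounds the average of the first term in (12) by $\sqrt{\eta Jm}$. Integration in $t$ gives $\langle-\partial_te(\mathbf g,\mathbf g)\rangle\le\eta$. Therefore

$$m\le\sqrt{\eta Jm}+4\sqrt{N\eta\,(-m')}. \tag{13}$$

Suppose that $m(s)>\sigma=4\eta J$. As $m$ is nonincreasing, $\sqrt{\eta Jm}\le m/2$ on all of $(0,s]$. On that interval (13) gives $(1/m)'\ge1/(64N\eta)$, so $m(s)\le64N\eta/s$. Thus, for every $s>0$,

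$$m(s)\le\min\big\{P,\ \max\{\sigma,\,64N\eta/s\}\big\}.$$

With $s_0\triangleq64N\eta/\sigma$, it follows that $m(s_0)\le\sigma$ and $\int_0^{s_0}m\,ds\le\xi-\eta$.

*Step 3: conclusion.* Let $\mathbf A_1$ be the matrix $\mathbf A$ at $s=s_0$. By (6) and (7),

$$f(\mathbf H^H\mathbf H)\le f(\mathbf A_1+\mathbf H^H\mathbf H)\le f(\mathbf A_0+\mathbf g^H\mathbf g)+\eta+\int_0^{s_0}\operatorname{tr}\mathbf E\,ds+\log\det\big(\mathbf I+\mathbf H\mathbf E(\mathbf A_1)\mathbf H^H\big).$$

Average this inequality, put $\bar{\mathbf E}\triangleq\langle\mathbf E(\mathbf A_1)\rangle$, and use the concavity of $\log\det$. ∎

## 4. DECODABILITY AT THE PRIMARY RECEIVERS

We now fix one PU and drop its index where no confusion arises. A unitary change of basis at its receiver preserves the noise law, the form of (2), and Lebesgue measure. We may therefore assume that $\mathbf S$ is diagonal with first entry $p$. Write $\mathbf G=(\mathbf g;\mathbf B)$, where $\mathbf g$ is the first row and $\mathbf B$ holds the other rows, if any.

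The next lemma supplies hypothesis (9). Its coupling step is the method of [8], and the MMSE view of the corner point is taken from [9]. We add a side observation of variable strength, which improves the square-root dependence on the loss in [8] to a linear one. For the scalar two-user channel, a finite slope at the corner was obtained by other means in [11].

**Lemma 3** *Let $\mathbf Y=\mathbf F\mathbf U+\mathbf G\mathbf X+\mathbf Z$. If $I(\mathbf U;\mathbf Y)\ge n(C-\Delta)$ with $\Delta>0$, then*

$$\mathbf g\,\mathbf E(\mathbf G^H\mathbf G)\,\mathbf g^H\le c(p)\,\Delta,\qquad c(p)\triangleq2(1+p)(8+p)/p^2. \tag{14}$$

*Proof. Step 1: the interference-free output is nearly Gaussian.* Write $\mathbf V\triangleq\mathbf F\mathbf U+\mathbf Z=(\mathbf v;\mathbf V')$ and $\bar{\mathbf S}\triangleq\frac1n\mathbb E[\mathbf F\mathbf U\mathbf U^H\mathbf F^H]\in\mathcal S$. The divergence of the law of $\mathbf V$ from the law with i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I+\mathbf S)$ columns equals

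$$nC-I(\mathbf U;\mathbf V)+n\operatorname{tr}\big((\mathbf I+\mathbf S)^{-1}(\bar{\mathbf S}-\mathbf S)\big).$$

The trace is nonpositive because $\mathbf S$ is optimal.

Let $\theta\triangleq1/(1+p)$, and let $\gamma$ be the density of a row of $n$ i.i.d. $\mathcal{CN}(0,1/\theta)$ entries. Define the conditional divergence $D\triangleq\mathbb E[-\log\gamma(\mathbf v)]-h(\mathbf v\mid\mathbf V')$. The chain rule and $I(\mathbf U;\mathbf V)\ge I(\mathbf U;\mathbf Y)$ give

$$D\le nC-I(\mathbf U;\mathbf V)\le n\Delta. \tag{15}$$

Talagrand's inequality [25] states that any law $\nu$ has a coupling with $\gamma$ whose mean squared distance is at most $D(\nu\|\gamma)/\theta$. Apply it conditionally on $\mathbf V'$. We obtain a row $\mathbf v^*\sim\gamma$, independent of $\mathbf V'$, with $\mathbb E\|\mathbf v-\mathbf v^*\|^2\le n\Delta/\theta$. We take $(\mathbf V,\mathbf v^*)$ independent of $\mathbf X$ and of the noises introduced below.

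*Step 2: a side observation.* Put $\mathbf x\triangleq\mathbf g\mathbf X$ and $\mathbf Y'\triangleq\mathbf B\mathbf X+\mathbf V'$, so that $\mathbf Y=(\mathbf x+\mathbf v;\mathbf Y')$. Let

$$i(\tau)\triangleq\tfrac1nI(\mathbf X;\mathbf Y',\sqrt\tau\,\mathbf x+\mathbf z).$$

By the I-MMSE relation, applied conditionally on $\mathbf Y'$, the derivative $i'(\tau)$ is $1/n$ times the MMSE of $\mathbf x$ given these observations. It is nonnegative and nonincreasing.

Fix $\tau\in[\theta,1]$, and put $\tilde{\mathbf y}\triangleq\sqrt{\tau-\theta}\,\mathbf x+\tilde{\mathbf z}$ and $O\triangleq(\mathbf Y',\tilde{\mathbf y})$. Expanding $I(\mathbf U,\mathbf X;\mathbf Y,\tilde{\mathbf y})$ in both orders gives

$$n(C-\Delta)\le I(\mathbf U;\mathbf Y,\tilde{\mathbf y})=I(\mathbf U;\mathbf V)+I(\mathbf X;\mathbf x+\mathbf v,O)-I(\mathbf X;\mathbf G\mathbf X+\mathbf Z,\tilde{\mathbf y}).$$

The last mutual information is at least $n\,i(1)$, because $\mathbf Y'$ is a degraded version of the lower rows of $\mathbf G\mathbf X+\mathbf Z$. Using (15), we get

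$$n\,i(1)\le I(\mathbf X;\mathbf x+\mathbf v,O)+n\Delta-D. \tag{16}$$

*Step 3: replacing $\mathbf v$ by $\mathbf v^*$.* The row $\mathbf v^*$ is independent of $(\mathbf X,O)$. Let $\omega(\cdot\mid O)$ be the conditional density of $\mathbf x+\mathbf v^*$, and define the random function

$$\Psi(\mathbf a)\triangleq\log\frac{\gamma(\mathbf a)}{\omega(\mathbf x+\mathbf a\mid O)}=-\log\sum_{\mathbf x'}\Pr(\mathbf x'\mid O)\,e^{-\theta\|\mathbf x-\mathbf x'\|^2-2\theta\Re\langle\mathbf a,\mathbf x-\mathbf x'\rangle}.$$

It is concave in $\mathbf a$, and its gradient at $\mathbf v^*$ is $2\theta(\mathbf x-\mathbb E[\mathbf x\mid O,\mathbf x+\mathbf v^*])$.

The pair $(\tilde{\mathbf y},\mathbf x+\mathbf v^*)$ is equivalent to a single observation of $\mathbf x$ at SNR $\tau$. Hence the gradient has mean squared norm $4\theta^2n\,i'(\tau)$, and

$$\mathbb E\Psi(\mathbf v^*)=I(\mathbf X;\mathbf x+\mathbf v^*\mid O)=n\,i(\tau)-I(\mathbf X;O).$$

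By Gibbs' inequality, concavity, and the Cauchy–Schwarz inequality,

$$I(\mathbf X;\mathbf x+\mathbf v\mid O)=h(\mathbf x+\mathbf v\mid O)-h(\mathbf v\mid\mathbf V')\le\mathbb E\Psi(\mathbf v)+D\le\mathbb E\Psi(\mathbf v^*)+2n\sqrt{\theta\Delta\,i'(\tau)}+D.$$

Substitution in (16) gives

$$\psi(\tau)\triangleq i(1)-i(\tau)-\Delta\le2\sqrt{\theta\Delta\,i'(\tau)},\qquad\theta\le\tau\le1. \tag{17}$$

*Step 4: integration.* Let $\lambda\triangleq(1-\theta)/2$. If $\psi(\theta+\lambda)>0$, then $\psi>0$ on $[\theta,\theta+\lambda]$, and (17) gives $(1/\psi)'\ge1/(4\theta\Delta)$ there. In either case $\psi(\theta+\lambda)\le4\theta\Delta/\lambda$. Therefore

$$\lambda\,i'(1)\le i(1)-i(\theta+\lambda)\le\Delta(1+4\theta/\lambda),$$

which is $i'(1)\le c(p)\Delta$. The degradation used in Step 2 also shows that the left side of (14) is at most $i'(1)$. ∎

**Theorem 4** *Consider a sequence of codes, with $n\to\infty$, whose encoders do not depend on $\mathbf G_k$. Suppose that the error probabilities of the SUs tend to zero and that the rate of PU $k$ tends to $C_k$. Let $\mathcal G\subseteq\mathbb C^{M_k\times N}$ be the set of channels on which the minimum error probability of PU $k$ tends to zero. Then*

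$$\tfrac1nH(W_k^{\rm p},W\mid\mathbf Y_k^{\rm p})\to0 \tag{18}$$

*for Lebesgue-almost every $\mathbf G_k\in\mathcal G$. If that error probability tends to zero uniformly on $\mathcal U_k$, then (18) holds uniformly on $\mathcal U_k$.*

*Proof.* Let $f_n$ and $\mathbf E_n$ be the functions of Section 3 for the code of length $n$. Let $\mathbf H$ be block diagonal with blocks $\mathbf R_{n_q}^{-1/2}\mathbf H_{qq}$. Removing independent interference cannot reduce mutual information, so Fano's inequality gives

$$\tfrac1nH(W)\le f_n(\mathbf H^H\mathbf H)+o(1). \tag{19}$$

The left side of (18) equals $\frac1nH(W^{\rm p}\mid\mathbf Y)+\delta_n(\mathbf G)$, where $\delta_n(\mathbf G)\triangleq\frac1nH(W)-f_n(\mathbf G^H\mathbf G)\ge0$. The first term vanishes on $\mathcal G$ by Fano's inequality. It remains to treat $\delta_n$.

The minimum error probability is continuous in $\mathbf G$, so $\mathcal G$ is measurable. Call $\mathbf G_0=(\mathbf g_0;\mathbf B)\in\mathcal G$ *regular* if $\mathbf 0$ is a density point of $\{\mathbf u\in\mathbb R^N:(\mathbf g_0+\mathbf u;\mathbf B)\in\mathcal G\}$. Every interior point of $\mathcal G$ is regular. By the Lebesgue density theorem and Fubini's theorem, so is almost every point of $\mathcal G$.

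Fix a regular point and put $\mathbf A_0\triangleq\mathbf B^H\mathbf B$. Whenever $(\mathbf g';\mathbf B)\in\mathcal G$, Fano's inequality allows us to apply Lemma 3 with $\Delta\to0$. With (7), this gives

$$f_n(\mathbf A_0+6\mathbf g'^H\mathbf g')-f_n(\mathbf A_0+\mathbf g'^H\mathbf g')\to0. \tag{20}$$

Let $\kappa>0$. By regularity and compactness, for every small $\rho$ there is a finite set of such rows $\mathbf g'$ that comes within distance $d\triangleq\kappa\rho$ of each $\mathbf g\in\mathcal K=\mathbf g_0+[-\rho,\rho]^N$. For $\|\mathbf g-\mathbf g'\|\le d$ we have

$$3\mathbf g^H\mathbf g\preceq6\mathbf g'^H\mathbf g'+6d^2\mathbf I,\qquad\mathbf g'^H\mathbf g'\preceq2\mathbf g^H\mathbf g+2d^2\mathbf I.$$

Hence (7) and (20) give, uniformly on $\mathcal K$ and for large $n$,

$$\mathbf g\,\mathbf E_n(\mathbf A_0+3\mathbf g^H\mathbf g)\,\mathbf g^H\le f_n(\mathbf A_0+3\mathbf g^H\mathbf g)-f_n(\mathbf A_0+2\mathbf g^H\mathbf g)\le8d^2P+o(1)\le9d^2P.$$

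Thus Theorem 2 applies to the cube $\sqrt3\,\mathcal K$ with $\eta=27\kappa^2\rho^2P$. Here $\sigma=36\pi^2N\kappa^2P$, and $\xi=O(\rho^2)$ for fixed $\kappa$.

By the Lipschitz property and by (20) at $\mathbf g'=\mathbf g_0$, the maximum in (11) is at most $f_n(\mathbf G_0^H\mathbf G_0)+O(\rho)+o(1)$. Combining this with (19), we obtain

$$\limsup_n\delta_n(\mathbf G_0)\le\|\mathbf H\|_2^2\,\sigma+\xi+O(\rho).$$

Letting $\rho\to0$ and then $\kappa\to0$ proves $\delta_n(\mathbf G_0)\to0$.

For the last claim, note that $\mathcal U_k$ is compact and is the closure of its interior, since all radii are positive. The functions $\delta_n$ have a common Lipschitz constant on $\mathcal U_k$ and tend to zero on its interior. They therefore tend to zero uniformly on $\mathcal U_k$. The Fano term is uniform by hypothesis. ∎

**On the role of uncertainty.** The null set in Theorem 4 cannot be removed, because zero forcing and lattice alignment operate on it. Off that set, a fixed code cannot be both harmless and undecodable. So if the channel error has a density, allowing a positive outage probability does not rescue these techniques at zero primary loss.

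## 5. CAPACITY OF THE SECONDARY NETWORK

The direct part is the usual multiple-access random coding bound, made uniform in the channel by a net argument as in [26].

**Lemma 5** *Take independent inputs on $n_0$ channel uses. Suppose that they are all Gaussian and meet the power budgets on average, or are all uniform on admissible codebooks. Let a rate vector satisfy $n_0r_q\le I(\mathbf X_q;\mathbf Y_q)$ for all $q$, and*

$$n_0\,(\text{sum of the rates in }\mathcal T)\le I(\text{inputs in }\mathcal T;\mathbf Y_k^{\rm p}\mid\text{the other inputs})$$

*for every $k$, every $\mathbf G_k\in\mathcal U_k$, and every subset $\mathcal T$ of the transmitters consisting of PU $k$ and the SUs. Then it is achievable, with each PU also decoding all the secondary messages.*

*Proof.* By closedness we may shrink the rates slightly, and the Gaussian inputs by a still smaller amount. The Gaussian power constraints and all conditions involving a positive rate then hold with a uniform margin.

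Draw the codewords i.i.d. over blocks of length $n_0$. Replace by zero any codeword that violates its budget, an event of exponentially small probability. Use threshold decoding on the information densities. These have uniformly bounded exponential moments on the compact sets $\mathcal U_k$, so the ensemble error probability is exponentially small, uniformly in $\mathbf G_k$.

A $(1/n)$-net of $\mathcal U_k$ has polynomially many points. Hence one code has vanishing error at all net points. For any other channel, use the decoder of the nearest net point. The noiseless outputs differ by at most $\sqrt{P/n}$ in norm, so the output laws differ by $o(1)$ in total variation. ∎

**Theorem 6** *For the network (1)–(2), with all $\varepsilon_{kq}>0$, the following hold.*

1. *The region $\mathcal C_0$ does not change if every PU is required to decode all the secondary messages.*
2. *With unions taken over $\mathbf Q\in\prod_q\mathcal Q_q$,*

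$$\bigcup_{\mathbf Q}\{\mathbf r\in\mathcal D(\mathbf Q):r_q\le R_q(\mathbf Q_q,\mathbf Q_{-q})\ \forall q\}\ \subseteq\ \mathcal C_0\ \subseteq\ \bigcup_{\mathbf Q}\{\mathbf r\in\mathcal D(\mathbf Q):r_q\le R_q(\mathbf Q_q,\mathbf 0)\ \forall q\}. \tag{21}$$

*Proof.* Take $\mathbf r\in\mathcal C_0$, a corresponding sequence of codes, and $\delta>0$. By Theorem 4 and Fano's inequality, any long enough code in the sequence, of length $n_0$ say, satisfies

$$H(W_k^{\rm p},W\mid\mathbf Y_k^{\rm p})\le n_0\delta,\qquad H(W_q\mid\mathbf Y_q)\le n_0\delta$$

for all $k$, $q$, and $\mathbf G_k\in\mathcal U_k$. Use its codebooks as the inputs in Lemma 5. Each mutual information in that lemma is then within $n_0\delta$ of the entropy of the corresponding messages. So the rates of this code, each reduced by $\delta$ and truncated at zero, are achievable with full decoding. Letting $\delta\to0$ and $n_0\to\infty$ proves the first claim.

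For the outer bound, pass to a subsequence along which

$$\tfrac1n\mathbb E[\mathbf X_q\mathbf X_q^H]\to\mathbf Q_q\in\mathcal Q_q,\qquad \tfrac1n\mathbb E[\mathbf F_k\mathbf U_k\mathbf U_k^H\mathbf F_k^H]\to\bar{\mathbf S}_k\in\mathcal S_k.$$

By (18), $H(W_k^{\rm p},W_{\mathcal A})\le I(W_k^{\rm p},W_{\mathcal A};\mathbf Y_k^{\rm p}\mid W_{\mathcal A^c})+o(n)$. Independence and the Gaussian maximum-entropy bound then give

$$C_k+\sum_{q\in\mathcal A}r_q\le\log\det\Big(\mathbf I+\bar{\mathbf S}_k+\sum_{q\in\mathcal A}\mathbf G_{kq}\mathbf Q_q\mathbf G_{kq}^H\Big)\quad\text{for all }\mathbf G_k\in\mathcal U_k.$$

The case $\mathcal A=\emptyset$ forces $\bar{\mathbf S}_k=\mathbf S_k$, and (5) follows. Fano's inequality at SU $q$, with its interference removed, gives $r_q\le R_q(\mathbf Q_q,\mathbf 0)$.

For the inner bound, use Lemma 5 with $n_0=1$, Gaussian secondary inputs with covariances $\mathbf Q_q$, and capacity-achieving Gaussian primary inputs. The conditions in which $\mathcal T$ contains the PU are exactly (5). They imply the remaining conditions at that PU, because $(\mathbf I+\mathbf S_k)^{-1}\preceq\mathbf I$. ∎

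**Corollary 7** *Under the assumptions of Theorem 6, the following hold.*

*(a) If $\mathbf H_{q\ell}=\mathbf 0$ for all $q\ne\ell$, then $\mathcal C_0$ equals the outer bound in (21).*

*(b) Suppose that for each $q$ there are a PU $k$ and a channel $\mathbf G\in\mathcal U_{kq}$ such that*

$$\mathbf G^H(\mathbf I+\mathbf S_k)^{-1}\mathbf G\preceq\mathbf H_{qq}^H\Big(\mathbf R_{n_q}+\sum_{\ell\ne q}P_\ell\mathbf H_{q\ell}\mathbf H_{q\ell}^H\Big)^{-1}\mathbf H_{qq}. \tag{22}$$

*Then $\mathcal C_0=\bigcup_{\mathbf Q}\mathcal D(\mathbf Q)$.*

*(c) Let $K=1$, let all nodes have one antenna, and put $g_q\triangleq\min_{G\in\mathcal U_{1q}}|G|$. Suppose that $g_q^2/(1+p_1)\le|H_{qq}|^2/R_{n_q}$ for all $q$. Then, whatever the cross gains among the SUs,*

$$\max_{\mathbf r\in\mathcal C_0}\sum_qr_q=\log\Big(1+\frac{\sum_qg_q^2P_q}{1+p_1}\Big). \tag{23}$$

*Proof.* In case (a), the two sides of (21) coincide.

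In case (b), we have $\mathbf Q_\ell\preceq P_\ell\mathbf I$. So (22), together with (5) for $\mathcal A=\{q\}$, implies $r_q\le R_q(\mathbf Q_q,\mathbf Q_{-q})$. Both sides of (21) therefore equal $\bigcup_{\mathbf Q}\mathcal D(\mathbf Q)$.

In case (c), the upper bound is (5). Let $\Gamma\triangleq\sum_qg_q^2P_q$, and assume $\Gamma>0$, the other case being trivial. Let SU $q$ transmit alone during a fraction $\alpha_q=g_q^2P_q/\Gamma$ of the time, with power $P_q/\alpha_q$; it stays silent if $g_q=0$. The rates $\alpha_q\log(1+\Gamma/(1+p_1))$ then satisfy the conditions of Lemma 5. Irrational fractions are handled by approximation. ∎

**On the capacity region.** In cases (a) and (b), maximizing a weighted sum rate is a convex program, since the right side of (5) is a minimum of concave functions of $\mathbf Q$. The worst case is the opposite of the one in (3). A temperature limit is governed by the strongest channel in the ball, whereas (5) is governed by the weakest. In particular, an SU with $\mathbf 0\in\mathcal U_{kq}$ for some $k$ can send nothing at zero primary loss.

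**Positive primary loss.** The estimates of Sections 3 and 4 are quantitative, and they lead back to (3). Let $N_{\max}\triangleq\max_qN_q$. Let $C_k^{\rm mac}$ be the maximum of $\log\det(\mathbf I+\mathbf S+\sum_q\mathbf G_{kq}\mathbf Q_q\mathbf G_{kq}^H)$ over $\mathbf S\in\mathcal S_k$, $\mathbf Q_q\in\mathcal Q_q$, and $\mathbf G_k\in\mathcal U_k$. This is the largest total rate that PU $k$ could decode.

**Proposition 8** *Let $(\mathbf r^{\rm p},\mathbf r)$ be achievable with $r_k^{\rm p}\ge C_k-\Delta$, where $\Delta>0$. Let $\sigma$ and $\xi$ be given by (10), with $\eta=c(p_k)\Delta$, $\rho=N_{\max}^{-1/2}$, and $P$ replaced by $\sum_q\varepsilon_{kq}^2P_q/\lambda_{\min}(\mathbf T_{kq})$. Then there are $\mathbf E_q\in\mathcal Q_q$ such that*

$$r_k^{\rm p}+\sum_qr_q\le C_k^{\rm mac}+\sum_qR_q(\mathbf E_q,\mathbf 0)+\xi,\qquad\sum_q\varepsilon_{kq}^2\operatorname{tr}(\mathbf T_{kq}^{-1}\mathbf E_q)\le\sigma. \tag{24}$$

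*The matrices $\mathbf E_q$ satisfy (3) for this $k$, with $I_k=\sigma\max_q\big(1+\|\hat{\mathbf G}_{kq}\mathbf T_{kq}^{1/2}\|_2/\varepsilon_{kq}\big)^2$.*

*Proof.* Rescale $\mathbf X_q$ to $\varepsilon_{kq}\mathbf T_{kq}^{-1/2}\mathbf X_q$, and rescale the channels accordingly. Each $\mathcal U_{kq}$ becomes a unit ball. Thus $\mathcal U_k$ contains every channel obtained by adding $\mathbf u\in[-\rho,\rho]^N$ to the first row of the nominal channel.

Fano's inequality and Lemma 3 give (9) on this cube, with $\eta+o(1)$ in place of $\eta$. Uniformly on $\mathcal U_k$, we also have

$$f_n(\mathbf G^H\mathbf G)=\tfrac1nI(\mathbf U,\mathbf X;\mathbf Y)-\tfrac1nI(\mathbf U;\mathbf Y)\le C_k^{\rm mac}-r_k^{\rm p}+o(1).$$

Insert this and (19) in (11). By Fischer's inequality, the determinant in (11) is at most the product of the determinants of its diagonal blocks. Put $\mathbf E_q\triangleq\varepsilon_{kq}^{-2}\mathbf T_{kq}^{1/2}\bar{\mathbf E}_{qq}\mathbf T_{kq}^{1/2}$, which lies in $\mathcal Q_q$ because $\bar{\mathbf E}\preceq\mathbf E(\mathbf 0)$. Passing to a convergent subsequence gives (24).

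The last claim holds because every rescaled channel from SU $q$ has spectral norm at most $1+\|\hat{\mathbf G}_{kq}\mathbf T_{kq}^{1/2}\|_2/\varepsilon_{kq}$. ∎

As $\Delta\to0$, we have $\sigma=O(\Delta)$ and $\xi=O(\Delta\log(1/\Delta))$. The constants grow with the size of the network, but they do not depend on the secondary channels $\mathbf H_{q\ell}$.

In the other direction, Gaussian codebooks that satisfy (3) with $I_k=\Delta$ cost PU $k$ at most $\Delta$. Indeed, an interference covariance $\mathbf K$ leaves it the rate $\log\det(\mathbf I+\mathbf S_k+\mathbf K)-\log\det(\mathbf I+\mathbf K)\ge C_k-\operatorname{tr}\mathbf K$. So the constraint of [5], with a limit proportional to the tolerated loss, appears in both the direct part and the converse.

## 6. NUMERICAL RESULTS

We evaluate (23) for one PU with $p_1=10$ and $Q$ identical single-antenna SUs that do not interfere with one another. Each SU has a direct SNR of 10 dB and a nominal interference-to-noise ratio $|\hat G|^2P_q=110$ at the PU. Let $T_{1q}=1$, and let $\beta\triangleq\varepsilon_{1q}/|\hat G|$ be the relative uncertainty.

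For $0<\beta\le1$, the zero-loss sum capacity is $\log_2(1+10Q(1-\beta)^2)$ bits per channel use. For $\beta=0$, the lattice scheme of [12] achieves $Q\log_210$.

| $Q$ | $\beta=0$ (achievable) | $\beta\to0^+$ (capacity) | $\beta=0.1$ (capacity) | Design (3), $I_1=0$ |
|---|---|---|---|---|
| 2 | 6.6 | 4.39 | 4.10 | 0 |
| 4 | 13.2 | 5.36 | 5.06 | 0 |
| 16 | 53.1 | 7.33 | 7.03 | 0 |
| 64 | 212.6 | 9.32 | 9.02 | 0 |

**Table 1.** Secondary sum rate at zero primary loss, in bits per channel use.

The capacity is discontinuous at $\beta=0$. It grows linearly in $Q$ with exact channel knowledge, and only logarithmically under any positive uncertainty. For $\beta<1$ it is nevertheless positive, whereas the temperature design yields nothing.

## 7. CONCLUSIONS

We have studied MIMO CR networks in which the PUs keep their full capacities while each SU-to-PU channel ranges over a ball of positive radius. Under this requirement, it is optimal for every PU to decode all the secondary messages. This gives exact capacity formulas in the three cases of Corollary 7. For a positive primary loss, we bounded the sum rate by a decodable part and a part that obeys a robust temperature constraint.

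We have not obtained a single-letter region for arbitrary interference among the SUs, a problem that contains the capacity of the Gaussian interference channel. The exact trade-off at positive loss also remains open.
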